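\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sub}{\subseteq}
\newcommand{\Si}{\Sigma}
\newcommand{\key}[1]{k({#1})}
\newcommand{\ind}{\mathrel{\bot}}
\newcommand{\fin}{\models_{\rm FIN}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\Del}{\mathit{Del}}

\begin{document}

\title{On Independence Atoms with One Key\\ and with Two Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Implication of independence atoms is finitely axiomatizable and decidable in
polynomial time. Hannula, Kontinen and Link showed that general implication
stays finitely axiomatizable when keys are added, provided that the atoms are
unary. We ask how many keys can be admitted among the premises when atoms and
keys have arbitrary arity. With a single key, neither general nor finite
implication has a $k$-ary axiomatization for any $k$, the general implication
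problem is PSPACE-complete, and the finite one is PSPACE-hard. With two keys,
both problems are undecidable. For general implication this determines the
complexity for every bound on the number of keys.
\end{abstract}

\section{Introduction}

Keys and independence atoms constrain a table in opposite directions. The key
$\key{X}$ forbids two different rows with the same values on $X$. The
independence atom $X\ind Y$ demands a row for every combination of an occurring
$X$-value with an occurring $Y$-value. For independence atoms alone, finite and
general implication agree, have a finite axiomatization, and are decidable in
polynomial time \cite{GPP,KLV,Paredaens}.

Hannula, Kontinen and Link \cite{HKL14} began the study of the combined class.
For keys and \emph{unary} atoms they axiomatized general implication by nine
rules, and they proved that finite implication has no $k$-ary axiomatization.
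They asked whether general implication remains finitely axiomatizable for
arbitrary atoms, and whether finite implication is undecidable. Their negative
result uses more and more keys as $k$ grows. An SQL table, however, has at most
one primary key, and one might hope that the good behaviour of independence
atoms survives the addition of one key or of a few.

A single key does interact with independence atoms. Consider the table
\begin{center}
\textsc{delivery}(part, supplier, colour, carrier)
\end{center}
with primary key (part, supplier) and with the atoms
$\{\text{part},\text{colour}\}\ind\text{supplier}$ and
$\text{carrier}\ind\text{part}$. Take any row $t$ and any carrier. The second
atom yields a row $u$ with that carrier and the part of $t$. The first yields a
row with the part and colour of $t$ and the supplier of $u$, and by the key this
row is $u$. Hence $\text{colour}\ind\text{carrier}$ holds, and a query for all
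colour--carrier pairs can be answered from the two columns separately. Without
the key this inference is invalid.

We show that such interaction is already hard with one key and cannot be decided
with two. In the following results the arities of atoms and keys are
unrestricted, and we count the keys among the premises.
\begin{itemize}
\item With one key, neither general nor finite implication has a $k$-ary
axiomatization for any $k$ (Theorem~\ref{thm:noax}).
\item With one key, general implication is PSPACE-complete and finite
implication is PSPACE-hard (Theorems~\ref{thm:hard} and~\ref{thm:pspace}).
\item With two keys, both problems are undecidable (Theorem~\ref{thm:undec}).
\end{itemize}
This answers both questions of \cite{HKL14}. The number of keys is the least
possible for non-axiomatizability, and for the undecidability of general
implication. We do not determine whether finite implication with one key is
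decidable.

The closest earlier results are those of \cite{HKL14} and its sequels. If all
keys are unary, then finite and general implication agree and are finitely
axiomatizable \cite{HKL16}, and this extends to unary functional dependencies
\cite{HKL21}. For arbitrary functional dependencies and independence atoms,
\cite[Table~1]{HKL21} lists the decidability of both problems and the finite
axiomatizability of general implication as open. Our lower bounds apply to that
class, since keys are functional dependencies.

Undecidability is known for embedded multivalued dependencies \cite{Herrmann}
and for probabilistic conditional independence \cite{KY,Li22}. Li
\cite[Theorem~10]{Li24} showed that, for finitely supported random variables,
two mutual independence statements and an unbounded number of functional
dependencies suffice. Our theorem bounds the other kind of premise, and it
concerns relations, both finite and infinite. We encode groups by Dowling's
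geometry \cite{Dowling}, as K\"uhne and Yashfe do \cite{KY}. The new step is to
recover all the keys that this encoding needs from two. It uses a cycle of
copies and their differences. A similar cycle occurs in \cite{Li24}, where it is
analysed by majorization, while the cycles of \cite{HKL14} are analysed by
counting. Our argument compares no sizes and so also covers infinite relations.

\section{Preliminaries}

\subsection{Definitions}

We use the notation of \cite{HKL14}. A \emph{relation schema} $R$ is a finite
set of attributes, and a \emph{relation} over $R$ is a non-empty set of tuples
over $R$. All domains are countably infinite, so after renaming we may use any
countable set of values. For $X\sub R$, the restriction of a tuple $t$ to $X$ is
$t(X)$, and $r(X):=\{t(X):t\in r\}$. Juxtaposition denotes the union of
attribute sets, and $A$ may stand for $\{A\}$.

\subsection{Independence Atoms and Keys}

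For a relation $r$ over $R$ and $X,Y\sub R$ we define:
\begin{itemize}
\item $r\models\key{X}$ if tuples of $r$ that agree on $X$ are equal;
\item $r\models X\ind Y$ if for all $t,t'\in r$ some $t''\in r$ agrees with $t$
on $X$ and with $t'$ on $Y$.
\end{itemize}
Keys and atoms are called \emph{constraints}. The atom $X\ind Y$ is
\emph{disjoint} if $X\cap Y=\emptyset$, and \emph{unary} if $|X|=|Y|=1$. An atom
stays true when its sides are exchanged or attributes are removed from them.

In proofs we also use the functional dependency $X\to Y$, which says that tuples
agreeing on $X$ agree on $Y$. Atoms can shorten its left-hand side.

\begin{lemma}\label{lem:fd}
If $r$ satisfies $XY\to Z$ and $XZ\ind Y$, then it satisfies $X\to Z$. In
particular, $\key{XY}$ and $XZ\ind Y$ together yield $X\to Z$.
\end{lemma}

\begin{proof}
Let $t,t'\in r$ agree on $X$. Some $t''\in r$ agrees with $t$ on $XZ$ and with
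$t'$ on $Y$. Then $t''(XY)=t'(XY)$, and so $t'(Z)=t''(Z)=t(Z)$.\qed
\end{proof}

\subsection{Implication Problems}

A \emph{model} of $\Si$ is a relation satisfying all its members. We write
$\Si\models\phi$ if $\phi$ holds in all models of $\Si$, and $\Si\fin\phi$ if it
holds in all finite ones. For fixed $m$ we study the following problem.
\begin{center}
\begin{tabular}{|@{\ }l@{\ \ }l@{\ }|}\hline
PROBLEM: & General implication with $m$ keys\\ \hline
INPUT: & A schema $R$ and a set $\Si\cup\{\phi\}$ of constraints over $R$,\\
 & where $\Si$ contains at most $m$ keys\\
QUESTION: & Does $\Si\models\phi$ hold?\\ \hline
\end{tabular}
\end{center}
\emph{Finite implication with $m$ keys} asks whether $\Si\fin\phi$.

A set of inference rules is \emph{$k$-ary} if each rule has at most $k$
premises. It is an \emph{axiomatization} of one of these problems if every rule
is a valid implication of the respective kind, and if $\phi$ can be derived from
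$\Si$ in every positive instance. Derivations consist of constraints over the
given schema, and they may contain any number of keys.

A set $\Gamma$ of constraints over $R$ is \emph{closed under $k$-ary finite
implication} if it contains every constraint over $R$ that is finitely implied
by at most $k$ of its members. A derivation by sound $k$-ary rules, for either
kind of implication, never leaves such a set. This method of proving
non-axiomatizability is used in \cite{CFP,HKL14}.

\section{The Implication Problems with One Key}

Subsection~\ref{sec:noax} rules out $k$-ary axiomatizations.
Subsection~\ref{sec:hard} proves that both problems are PSPACE-hard, and
Subsect.~\ref{sec:upper} gives the matching upper bound for general implication.

\subsection{Non-axiomatizability}\label{sec:noax}

For $n\geq1$ let $K:=\{S_0,\ldots,S_n\}$ and $R_n:=K\cup\{A,B\}$. Put $Z_i:=A$
for even $i$ and $Z_i:=B$ for odd $i$, and let
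\[
\Theta_n:=\{\key{K}\}\cup\{Z_iS_{i+1}\ldots S_n\ind S_i : 0\leq i\leq n\}.
\]
The example of the introduction is $\Theta_1$.

\begin{lemma}\label{lem:zigzag}
$\Theta_n\models A\ind B$.
\end{lemma}

\begin{proof}
Let $r\models\Theta_n$ and $t,t'\in r$. For $i=n+1,n,\ldots,0$ we find
$u,u'\in r$ with $u(A)=t(A)$ and $u'(B)=t'(B)$ that agree on $S_i\ldots S_n$.
For $i=n+1$ take $t$ and $t'$. Suppose that $u,u'$ have been found for $i+1$. If
$Z_i=A$, the $i$th atom lets us replace $u$ by a tuple that agrees with $u$ on
$AS_{i+1}\ldots S_n$ and with $u'$ on $S_i$. If $Z_i=B$, we replace $u'$ in the
same way. For $i=0$ the key gives $u=u'$, and this is the required tuple.\qed
\end{proof}

Call a disjoint atom $X\ind Y$ \emph{admissible} if the following holds.
Whenever $Z\in\{A,B\}$ and an attribute $C$ lie on opposite sides of the atom,
we have $C=S_i$ for an index $i$ such that
\[
Z_i=Z,\qquad\text{and}\qquad i=0\ \text{ or }\ S_{i-1}\notin XY .
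\]
Let $\Gamma_n$ consist of the admissible atoms and the keys $\key{X}$ with
$K\sub X$. Then $\Theta_n\sub\Gamma_n$, and $A\ind B$ is not in $\Gamma_n$.

\begin{lemma}\label{lem:closed}
$\Gamma_n$ is closed under $n$-ary finite implication.
\end{lemma}

\begin{proof}
We use parity relations, as in \cite{GPP}. For $J_A,J_B\sub K$ let $r[J_A,J_B]$
contain one tuple for each element of $\{0,1\}^K$, with the value of
$Z\in\{A,B\}$ equal to the sum modulo 2 of the values on $J_Z$. This relation
satisfies the keys of $\Gamma_n$, all disjoint atoms within $K$, and all atoms
with an empty side.

An admissible atom with two non-empty sides cannot contain both $A$ and $B$. So,
up to symmetry, the remaining members of $\Gamma_n$ have the form $ZT\ind T'$,
where $Z\in\{A,B\}$ and $T,T'\sub K$ are disjoint. For every atom of this form,
\begin{equation}\label{eq:parity}
r[J_A,J_B]\not\models ZT\ind T'
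\quad\Longleftrightarrow\quad
J_Z\sub TT'\ \text{ and }\ J_Z\cap T'\neq\emptyset .
\end{equation}
Indeed, if $J_Z\cap T'=\emptyset$, then the two sides depend on disjoint parts
of $K$. If $J_Z\not\sub TT'$, then a coordinate outside $TT'$ can be used to
adjust $Z$. In the remaining case, the zero value on $ZT$ does not occur
together with the $T'$-value that has a single 1, placed in $J_Z$.

Let $\Delta\sub\Gamma_n$ with $|\Delta|\leq n$, and let $\gamma\notin\Gamma_n$.
We find a parity relation that satisfies $\Delta$ and violates $\gamma$.
\begin{itemize}
\item Suppose that $\gamma$ is a key, or an atom with some $S_i$ on both sides.
Then $r[\emptyset,\emptyset]$ satisfies $\Gamma_n$ and violates $\gamma$.

\item Suppose that both sides of $\gamma$ meet $\{A,B\}$. For $0\leq j\leq n$
let $K_j:=\{S_j,\ldots,S_n\}$. In $r[K_j,K_j]$ the columns $A$ and $B$ are equal
and not constant, so $\gamma$ fails. If an admissible atom $ZT\ind T'$ fails
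there, then $K_j\sub TT'$ and $S_i\in T'$ for some $i\geq j$. Admissibility
forces $i=j$, and it shows that $j$ is the least index with $K_j\sub TT'$. Thus
each member of $\Delta$ excludes at most one of the $n+1$ indices, and some
$r[K_j,K_j]$ satisfies $\Delta$.

\item Otherwise $\gamma$ is a disjoint atom with some $Z\in\{A,B\}$ opposite
some $S_i$, where $Z\neq Z_i$, or else $i>0$ and $S_{i-1}$ occurs in $\gamma$.
Make the other one of $A,B$ constant, by giving it the empty set.

If $Z\neq Z_i$, let $J_Z:=\{S_i\}$. No admissible atom has $S_i$ opposite $Z$.

If $Z=Z_i$, let $J_Z:=\{S_{i-1},S_i\}$. No admissible atom has $S_{i-1}$
opposite $Z$, and one with $S_i$ opposite $Z$ omits $S_{i-1}$.

In both cases \eqref{eq:parity} shows that $\Gamma_n$ holds. It also shows that
$\gamma$ fails, even after the constant attribute is removed from it.\qed
\end{itemize}
\end{proof}

Lemmas~\ref{lem:zigzag} and~\ref{lem:closed}, with $n\geq k$, give the first
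result.

\begin{theorem}\label{thm:noax}
Neither general nor finite implication with one key has a $k$-ary
axiomatization, for any $k$. This holds even if only unary atoms are allowed as
conclusions $\phi$.
\end{theorem}

\subsection{Hardness for Polynomial Space}\label{sec:hard}

A \emph{planning instance} consists of a finite non-empty set $V$ and a set of
\emph{actions}. An action is a triple $(\Pre,\Add,\Del)$ of pairwise disjoint
subsets of $V$. It applies to a \emph{state} $s\sub V$ if $\Pre\sub s$, and it
then leads to $(s\cup\Add)\setminus\Del$. The instance is \emph{solvable} if the
state $V$ can be reached from $\emptyset$. This is a variant of propositional
planning, whose hardness is due to Bylander \cite{Bylander}. We include a proof
because our actions may not delete their own preconditions.

\begin{lemma}\label{lem:plan}
Solvability of planning instances is PSPACE-hard.
\end{lemma}

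\begin{proof}
The run of a deterministic polynomial-space Turing machine on a given input can
be written as a sequence of configurations $c_\tau:\mathbb Z_n\to\Lambda$,
$\tau\geq0$, with
\[
c_{\tau+1}(j)=\delta(c_\tau(j-1),c_\tau(j),c_\tau(j+1)).
\]
Here $\Lambda$ and $\delta$ are fixed, $n\geq3$ is polynomial in the input
length, and the machine accepts if and only if a designated symbol
$\mathit{acc}$ appears in some $c_\tau$.

Let $V:=\mathbb Z_3\times\mathbb Z_n\times\Lambda$ and
$[\tau]:=\{(\tau\bmod3,j,c_\tau(j)):j\in\mathbb Z_n\}$. The actions are:
\begin{itemize}
\item the \emph{start} action $(\emptyset,[0],V\setminus[0])$;
\item for all $\ell,j,a,b,c$, the \emph{step} action with
\begin{align*}
\Pre&=\{(\ell,j-1,a),(\ell,j,b),(\ell,j+1,c)\},\\
\Add&=\{(\ell+1,j,\delta(a,b,c))\},\qquad
\Del=\{\ell+2\}\times\mathbb Z_n\times\Lambda;
\end{align*}
\item for each $p=(\ell,j,\mathit{acc})$, the \emph{finish} action
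$(\{p\},V\setminus\{p\},\emptyset)$.
\end{itemize}
From a superset of $[\tau]$, a superset of $[\tau+1]$ is reached by $n$ step
actions. So the instance is solvable if the machine accepts.

Conversely, every state reached without a finish action is contained in
$[\tau]\cup[\tau+1]$ for some $\tau$. To see this, note that a step action
applicable to such a state has $\ell\equiv\tau$ or $\ell\equiv\tau+1$. In the
first case it adds an element of $[\tau+1]$. In the second it adds an element of
$[\tau+2]$ and deletes $[\tau]$. None of these states is $V$, and a finish
action applies to one of them only if the machine accepts.\qed
\end{proof}

Given a planning instance, take attributes $H$, $O$, and $S_p,G_p,Z_p$ for
$p\in V$. For $U\sub V$ write $S_U:=\{S_p:p\in U\}$, and likewise $G_U$ and
$Z_U$. Let $K:=S_VG_VO$, and let $\Si$ consist of $\key{K}$ and the atoms
\begin{align}
Z_pS_pG_p&\ind K\setminus\{S_p,G_p\} &&\text{for each }p\in V,\label{eq:local}\\
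H&\ind G_V,\label{eq:goal}\\
H\,Z_{\Del}\,G_{V\setminus\Del}\,S_{V\setminus(\Pre\cup\Add\cup\Del)}
&\ind S_{\Add} &&\text{for each action.}\label{eq:action}
\end{align}

\begin{lemma}\label{lem:solvable}
If the instance is solvable, then $\Si\models H\ind Z_V$.
\end{lemma}

\begin{proof}
Let $r\models\Si$ and $t_0,t_1\in r$. By \eqref{eq:local}, $r(S_V)$ is the
product of its columns. By \eqref{eq:local} and Lemma~\ref{lem:fd}, $r$
satisfies $S_pG_p\to Z_p$ for all $p$. Call $t\in r$ \emph{good for} a state $s$
if
\begin{enumerate}
\item $t(H)=t_0(H)$,
\item for each $p\in V$ some $u_p\in r$ has $u_p(G_p)=t(G_p)$ and
$u_p(Z_p)=t_1(Z_p)$,
\item $t(Z_p)=t_1(Z_p)$ for all $p\notin s$.
\end{enumerate}
The atom \eqref{eq:goal}, applied to $t_0$ and $t_1$, gives a tuple that is good
for $V$. We need one that is good for $\emptyset$. So let an action lead from
$s$ to $s'$, and let $t$ be good for $s'$. It suffices to find a tuple that is
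good for $s$.

Choose $t'\in r$ with $t'(S_p)=u_p(S_p)$ for all $p\in\Add$, and let $t''$ be
obtained from $t$ and $t'$ by \eqref{eq:action}. Item~1 holds for $t''$. If
$p\in\Del$, then $p\notin s'$ and $t''(Z_p)=t(Z_p)=t_1(Z_p)$. This gives items~2
and~3 for $p$, with $t''$ itself as the tuple in item~2.

Let $p\notin\Del$. Then $t''(G_p)=t(G_p)$, so item~2 persists. For item~3 assume
$p\notin s$, whence $p\notin\Pre$. If $p\in\Add$, then $t''$ agrees with $u_p$
on $S_pG_p$. Otherwise $p\notin s'$, and $t''$ agrees with $t$ on $S_pG_p$.
Either way, $S_pG_p\to Z_p$ gives $t''(Z_p)=t_1(Z_p)$.\qed
\end{proof}

\begin{lemma}\label{lem:unsolvable}
If the instance is not solvable, then some relation with values in $\{0,1\}$
satisfies $\Si$ and violates $H\ind Z_V$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the family of all subsets of states reachable from
$\emptyset$. It contains $\emptyset$ but not $V$, and it is closed under subsets
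and under applying actions. For $t\in\{0,1\}^K$ put $z(t):=\{p:t(S_p)=0\}$. Call
$t$ \emph{blocked} if $z(t)\in\mathcal S$ and $t(G_p)=1$ for all $p$. We obtain
$r$ by extending every $t\in\{0,1\}^K$ with
\[
t(Z_p):=t(S_p)\cdot t(G_p),\qquad
t(H):=\begin{cases}0&\text{if $t$ is blocked,}\\ t(O)&\text{otherwise.}\end{cases}
\]
Clearly $\key{K}$ and \eqref{eq:local} hold. A tuple that is 0 on all of $S_V$
is not blocked. Hence both values of $H$ occur with every $G_V$-value, and
\eqref{eq:goal} holds. The tuples that are 1 on all of $Z_V$ are blocked, so
$H\ind Z_V$ fails.

To verify \eqref{eq:action}, let $t,t'\in r$. Define $t''\in r$ by
$t''(O):=t(H)$ and
\[
t''(G_p):=\begin{cases}t(Z_p)&\text{if }p\in\Del,\\ t(G_p)&\text{otherwise,}\end{cases}
\qquad
t''(S_p):=\begin{cases}
0&\text{if }p\in\Pre,\\
t'(S_p)&\text{if }p\in\Add,\\
t(Z_p)&\text{if }p\in\Del,\\
t(S_p)&\text{otherwise.}\end{cases}
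\]
Only $t''(H)=t(H)$ needs an argument, and for this it suffices to show that $t$
is blocked whenever $t''$ is. So let $t''$ be blocked. Then $t(S_p)=t(G_p)=1$
for $p\in\Del$, and $t(G_p)=1$ for all other $p$. Moreover,
\[
\Pre\sub z(t'')\in\mathcal S
\qquad\text{and}\qquad
z(t)\sub(z(t'')\cup\Add)\setminus\Del .
\]
Hence $z(t)\in\mathcal S$, and $t$ is blocked.\qed
\end{proof}

The set $\Si$ is computable in polynomial time, so
Lemmas~\ref{lem:plan}--\ref{lem:unsolvable} prove the following.

\begin{theorem}\label{thm:hard}
General implication with one key and finite implication with one key are both
PSPACE-hard.
\end{theorem}

\subsection{A Matching Upper Bound for General Implication}\label{sec:upper}

\begin{theorem}\label{thm:pspace}
General implication with one key is PSPACE-complete.
\end{theorem}

We first extract functional dependencies from $\Si$, after which a model can be
built by adding tuples without ever identifying values. We then trace a witness
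for $\phi$ backwards through this construction, in the manner of query rewriting
for existential rules \cite{BLMS}. The trace needs only one tuple for each
attribute occurrence in $\phi$.

Let $\key{K}$ be the key of $\Si$; if there is none, add $\key{R}$. An attribute
on both sides of an atom of $\Si$ is constant in every model. Deleting these
attributes from $R$, $\Si$ and $\phi$ does not change the answer, so we assume
that all atoms of $\Si$ are disjoint. We also close $\Si$ under exchanging the
sides of atoms. If $K=\emptyset$, every model is a single tuple and $\phi$ is
implied, so let $K\neq\emptyset$.

A key $\key{X}$ is now implied if and only if $K\sub X$, because two tuples that
differ in exactly one attribute of $K$ form a model of $\Si$. It remains to
treat $\phi=X_0\ind X_1$.

\begin{lemma}\label{lem:normal}
In polynomial time one can compute a partition of $K$ into \emph{blocks}, and
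for each $A\in R$ a union of blocks $N(A)$, such that $N(A)$ is the block of $A$
when $A\in K$, and the following hold.
\begin{itemize}
\item[\rm(N1)] In every model $r$ of $\Si$, $r(K)$ is the product of the $r(P)$
over all blocks $P$.
\item[\rm(N2)] Every model of $\Si$ satisfies $N(A)\to A$ for all $A\in R$.
\item[\rm(N3)] If $X\ind Y$ is in $\Si$ and $P\sub XY$ is a block, then
$P\sub X$ or $P\sub Y$.
\item[\rm(N4)] If $X\ind Y$ is in $\Si$, $A\in X$ and $N(A)\sub XY$, then
$N(A)\sub X$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with the single block $K$. While (N3) fails, split the offending block $P$
into $P\cap X$ and $P\cap Y$. This preserves (N1). Afterwards (N2) and (N4) hold
for $A\in K$. For $A\notin K$ start with $N(A):=K$, and while (N4) fails replace
$N(A)$ by $N(A)\cap X$. This is a union of blocks by (N3), and (N2) is preserved
by Lemma~\ref{lem:fd}. Each of these loops ends after at most $|K|$ rounds.\qed
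\end{proof}

A \emph{token} is a pair $i=(A_i,\varepsilon_i)$ with $\varepsilon_i\in\{0,1\}$
and $A_i\in X_{\varepsilon_i}$. We write $N_i:=N(A_i)$. A \emph{pattern} $\pi$
assigns a label $\pi(i,P)$ to every token $i$ and every block $P\sub N_i$.
Labels are arbitrary objects. Two patterns are identified if they satisfy the
same equations of the form $\pi(i,P)=\pi(j,P)$. The \emph{initial} pattern has
$\pi(i,P)=\varepsilon_i$, and the \emph{final} pattern has all labels equal.

We write $\pi\Rightarrow\pi'$ if there are an atom $X\ind Y$ in $\Si$, sets
$U,U'$ of tokens, and labels $x_P,y_P,z_P$ for each block $P$, such that:
\begin{itemize}
\item[(S1)] each $i\in U$ has $A_i\in X$ and $\pi(i,P)=x_P$ for all
$P\sub N_i$, and each $i\in U'$ has $A_i\in Y$ and $\pi(i,P)=y_P$ for all
$P\sub N_i$;
\item[(S2)] $z_P=x_P$ if $P\sub X$, $z_P=y_P$ if $P\sub Y$, and otherwise $z_P$
differs from every label $\pi(j,P)$;
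\item[(S3)] $\pi'(i,P)=z_P$ for $i\in U\cup U'$, and $\pi'(i,P)=\pi(i,P)$ for
all other tokens.
\end{itemize}
A pattern is \emph{reachable} if finitely many such steps lead to it from the
initial one.

\begin{lemma}\label{lem:pattern}
$\Si\models X_0\ind X_1$ if and only if the final pattern is reachable.
\end{lemma}

\begin{proof}
Given tuples $t_0,t_1$ of a relation, a \emph{witness family} consists of one
tuple $u_i$ of that relation for each token $i$, such that
$u_i(A_i)=t_{\varepsilon_i}(A_i)$. It \emph{realizes} $\pi$ if
$\pi(i,P)=\pi(j,P)$ implies $u_i(P)=u_j(P)$. Its \emph{own pattern} is given by
the labels $u_i(P)$.

Assume first that the final pattern is reachable. Let $r\models\Si$ and
$t_0,t_1\in r$. The family $u_i:=t_{\varepsilon_i}$ realizes the initial
pattern. Suppose that $(u_i)$ realizes $\pi$ and that $\pi\Rightarrow\pi'$. For
each block $P$ choose a map $h_P$ from labels to $r(P)$ with
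$h_P(\pi(i,P))=u_i(P)$ whenever $P\sub N_i$. By (N1) there are $t,t'\in r$ with
$t(P)=h_P(x_P)$ and $t'(P)=h_P(y_P)$ for all $P$. By (S1) and (N2),
$t(A_i)=u_i(A_i)$ for $i\in U$ and $t'(A_i)=u_i(A_i)$ for $i\in U'$.

Let $t''\in r$ agree with $t$ on $X$ and with $t'$ on $Y$. Replacing $u_i$ by
$t''$ for all $i\in U\cup U'$ gives a witness family. If $z_P=\pi(j,P)$, then
$P\sub X$ or $P\sub Y$ by (S2), and so $t''(P)=h_P(z_P)=u_j(P)$. Hence the new
family realizes $\pi'$.

By induction some witness family $(u_i)$ realizes the final pattern. By (N1) a
single tuple of $r$ agrees with every $u_i$ on $N_i$. By (N2) it agrees with
$t_0$ on $X_0$ and with $t_1$ on $X_1$. Thus $\Si\models X_0\ind X_1$.

For the converse we build a chain $r_0\sub r_1\sub\cdots$ of finite relations.
Each of them has the product property of (N1) and satisfies the dependencies of
(N2), and therefore satisfies $\key{K}$.
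\begin{itemize}
\item Let $r_0(K)$ consist of the tuples in $\{0,1\}^K$ that are constant on
each block. The value of $A\notin K$ in a tuple $u$ is the restriction $u(N(A))$
itself. Let $t_\varepsilon\in r_0$ be the tuple that is $\varepsilon$ on all of
$K$.

\item To obtain $r_{n+1}$, select an atom $X\ind Y$ of $\Si$ and tuples
$t,t'\in r_n$. Let $*$ be a value not occurring in $r_n$. Let $w$ be the tuple
over $K$ that agrees with $t$ on $K\cap X$, agrees with $t'$ on $K\cap Y$, and
is $*$ elsewhere. Let $r_{n+1}(K)$ be the product of the sets
$r_n(P)\cup\{w(P)\}$. Extend each $u$ in this product to each $A\notin K$ by the
first applicable clause:
\begin{enumerate}
\item if $u(N(A))\in r_n(N(A))$, use the $A$-value that accompanies it in $r_n$;
\item if $u(N(A))=w(N(A))$ and $A\in XY$, use $t(A)$ when $A\in X$ and $t'(A)$
when $A\in Y$;
\item use $*$.
\end{enumerate}
\end{itemize}
The extension of $w$ agrees with $t$ on $X$. Indeed, let $A\in X\setminus K$. If
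clause~1 applies, then $w(N(A))$ contains no $*$, so $N(A)\sub XY$. Then
$N(A)\sub X$ by (N4), and the value is $t(A)$. Otherwise clause~2 gives $t(A)$.
In the same way the extension agrees with $t'$ on $Y$. We arrange that every
atom is eventually selected with every pair of tuples. (If $\Si$ has no atoms,
the chain stops at $r_0$.) The union of the chain is then a model of $\Si$.

We claim that the own pattern of every witness family in $r_n$ is reachable. In
$r_0$ a witness family has $u_i(N_i)=t_{\varepsilon_i}(N_i)$, so its own pattern
is the initial one. Let $(u_i)$ be a witness family in $r_{n+1}$. We define a
witness family $(v_i)$ in $r_n$ and sets $U,U'$ of tokens.
\begin{itemize}
\item If $u_i(N_i)\in r_n(N_i)$, choose $v_i\in r_n$ with $v_i(N_i)=u_i(N_i)$.
Then $v_i(A_i)=u_i(A_i)$, since $r_{n+1}$ satisfies $N_i\to A_i$.
\item Otherwise $u_i(N_i)=w(N_i)$ and $A_i\in XY$. For $A_i\notin K$ this holds
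because $u_i(A_i)\neq*$, so that clause~2 was used. For $A_i\in K$ it holds
because $N_i$ is a block, whose only new value is $w(N_i)$, and $u_i(A_i)\neq*$.
If $A_i\in X$, then $u_i(A_i)=t(A_i)$, and we put $i$ into $U$ and let $v_i:=t$.
If $A_i\in Y$, then $u_i(A_i)=t'(A_i)$, and we put $i$ into $U'$ and let
$v_i:=t'$.
\end{itemize}
Take $x_P:=t(P)$, $y_P:=t'(P)$ and $z_P:=w(P)$. If $P$ lies in neither $X$ nor
$Y$, then $z_P$ contains $*$ by (N3). So (S1)--(S3) hold for the own patterns of
$(v_i)$ and $(u_i)$, and the claim follows by induction.

If $\Si\models X_0\ind X_1$, then some $r_n$ contains a tuple $u$ that agrees
with $t_0$ on $X_0$ and with $t_1$ on $X_1$. The own pattern of the family
$u_i:=u$ is the final pattern, which is therefore reachable.\qed
\end{proof}

A pattern is described by one partition of a set of tokens for each block, and a
step can be guessed and checked in polynomial time. So reachability of the final
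pattern is in nondeterministic polynomial space, which equals PSPACE
\cite{Savitch}. Together with Theorem~\ref{thm:hard}, this proves
Theorem~\ref{thm:pspace}.

\section{The Implication Problems with Two Keys}

\begin{theorem}\label{thm:undec}
General implication with two keys and finite implication with two keys are both
undecidable. This holds even if the two keys partition the schema.
\end{theorem}

In Subsect.~\ref{sec:wheel} we derive many keys from two. In
Subsect.~\ref{sec:group} we encode a word problem by functional dependencies and
independence, and in Subsect.~\ref{sec:reduction} we combine the two
constructions.

\subsection{Many Keys from Two}\label{sec:wheel}

Let $n\geq3$. Let $R$ be the disjoint union of attribute sets $X_1,\ldots,X_n$
and $D:=\{D_1,\ldots,D_n\}$. Then $R$ is partitioned by
\[
K:=X_1D_1\ldots D_{n-1}\qquad\text{and}\qquad L:=X_2\ldots X_nD_n .
\]
If the $X_i$ are drawn as the spokes of a wheel, and $D_i$ as the rim edge
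between $X_i$ and the next spoke, then $K$ and $L$ are complementary spanning
trees. Let $\Omega$ consist of $\key{K}$, $\key{L}$ and the atoms
\begin{align}
X_nD_nX_1&\ind X_2\ldots X_{n-1},\label{eq:w1}\\
X_iX_{i+1}D_i&\ind L\setminus(X_iX_{i+1})&&\text{for }2\leq i<n,\label{eq:w2}\\
X_i\,(K\setminus D_i)&\ind X_{i+1}&&\text{for }2\leq i<n.\label{eq:w3}
\end{align}

\begin{lemma}\label{lem:wheel}
$\Omega\models\key{X_iD}$ for $1\leq i\leq n$.
\end{lemma}

\begin{proof}
Let $r\models\Omega$. By Lemma~\ref{lem:fd} and $\key{L}$, the atoms
\eqref{eq:w1} and \eqref{eq:w2} give $X_nD_n\to X_1$, and $X_iX_{i+1}\to D_i$
for $2\leq i<n$.

We show that $X_iD_i\to X_{i+1}$ for $2\leq i<n$. Let $t,t'\in r$ agree on
$X_iD_i$. By \eqref{eq:w3}, some $t''\in r$ agrees with $t$ on
$X_i(K\setminus D_i)$ and with $t'$ on $X_{i+1}$. Then $t''$ and $t'$ agree on
$X_iX_{i+1}$, so $t''(D_i)=t'(D_i)=t(D_i)$. Hence $t''$ and $t$ agree on $K$ and
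are equal, which gives $t(X_{i+1})=t'(X_{i+1})$.

So for $i\geq2$ the set $X_iD$ determines $X_{i+1},\ldots,X_n,X_1$ in turn.
Since $X_1D$ contains $K$, the lemma follows.\qed
\end{proof}

\begin{lemma}\label{lem:wheelmodel}
Let $W$ be a countable abelian group, and for each $i$ let $\lambda_i$ map $W$
injectively to tuples over $X_i$. Let $r$ contain, for each
$(x_1,\ldots,x_n)\in W^n$, the tuple with value $\lambda_i(x_i)$ on $X_i$ and
$x_{i+1}-x_i$ on $D_i$, where $x_{n+1}:=x_1$. Then $r\models\Omega$.
\end{lemma}

\begin{proof}
Write $d_i:=x_{i+1}-x_i$. The maps sending $(x_1,\ldots,x_n)$ to
$(x_1,d_1,\ldots,d_{n-1})$ and to $(x_2,\ldots,x_n,d_n)$ are bijections of
$W^n$. This gives the two keys. The two sides of \eqref{eq:w1} depend on
disjoint subsets of the coordinates $x_1,\ldots,x_n$. The two sides of
\eqref{eq:w2} depend on disjoint subsets of the coordinates
$x_2,\ldots,x_n,d_n$. For \eqref{eq:w3}, add one and the same element of $W$ to
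$x_{i+1},\ldots,x_n$. This leaves the left side unchanged and can move $x_{i+1}$
to any value.\qed
\end{proof}

\subsection{Encoding a Word Problem}\label{sec:group}

A \emph{presentation} consists of a finite set $\Lambda$, two distinct elements
$e,g\in\Lambda$, and a set $\mathcal T\sub\Lambda^3$ that contains $(e,s,s)$ and
$(s,e,s)$ for all $s\in\Lambda$. A \emph{solution} in a group $\mathbb G$ is a
map $\rho:\Lambda\to\mathbb G$ with $\rho(a)\rho(b)=\rho(c)$ for all
$(a,b,c)\in\mathcal T$. Every solution has $\rho(e)=1$. We call it
\emph{non-trivial} if $\rho(g)\neq1$.

A finite group presentation together with a word can be brought into this form
by adding generators for the identity, for inverses, and for the prefixes of the
relators and of the word. The undecidability of the word problem and of the
uniform word problem for finite groups therefore reads as follows.

\begin{theorem}[Novikov, Boone, Slobodskoi]\label{thm:word}
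It is undecidable whether a presentation has a non-trivial solution in some
group {\rm\cite{Boone,Novikov}}. It is also undecidable whether it has one in
some finite group {\rm\cite{Slobodskoi}}.
\end{theorem}

The following encoding adapts the Dowling geometries of \cite{Dowling,KY} to
relations. Let $Q$ consist of attributes $B_1,B_2,B_3$, and $s_{ij}$ for
$s\in\Lambda$ and $1\leq i<j\leq3$. Let $\Phi$ consist of the dependencies
\[
B_iB_j\to s_{ij},\qquad s_{ij}B_i\to B_j,\qquad s_{ij}B_j\to B_i,\qquad
a_{12}b_{23}\to c_{13},
\]
for all attributes $s_{ij}$ and all $(a,b,c)\in\mathcal T$. The \emph{frames}
are the sets
\[
B_1B_2B_3,\qquad s_{ij}B_iB_l,\qquad s_{ij}B_jB_l,\qquad a_{12}b_{23}B_3,
\]
where $\{i,j,l\}=\{1,2,3\}$ and $(a,b,c)\in\mathcal T$. Every attribute of $Q$,
and every left-hand side in $\Phi$, lies in a frame.

\begin{lemma}\label{lem:group}
Let $q$ be a relation over $Q$ that satisfies $\Phi$ and violates
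$g_{12}\to e_{12}$. Assume that $q(F)$ is the product of its three columns for
every frame $F$. Then there is a non-trivial solution in the group of
permutations of $q(B_1)$.
\end{lemma}

\begin{proof}
Fix $t,t'\in q$ that agree on $g_{12}$ and differ on $e_{12}$. Let
\[
f^{ij}_s:=\{(u(B_j),u(B_i)) : u\in q,\ u(s_{ij})=t(s_{ij})\}.
\]
This is a bijection from $q(B_j)$ to $q(B_i)$. It is single-valued and injective
by $\Phi$, and it is total and onto because $s_{ij}$ shares a frame with $B_j$
and one with $B_i$.

Let $(a,b,c)\in\mathcal T$ and $x\in q(B_3)$. The frame $a_{12}b_{23}B_3$ gives
a tuple $u\in q$ that agrees with $t$ on $a_{12}b_{23}$ and has $u(B_3)=x$. By
$\Phi$ it agrees with $t$ on $c_{13}$ too. Hence
$f^{12}_a(f^{23}_b(x))=u(B_1)=f^{13}_c(x)$, that is,
$f^{12}_af^{23}_b=f^{13}_c$.

Put $\alpha:=f^{12}_e$ and $\beta:=f^{23}_e$. The triples $(s,e,s)$ and
$(e,s,s)$ give $f^{12}_s\beta=f^{13}_s=\alpha f^{23}_s$. So
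$\rho(s):=f^{12}_s\alpha^{-1}$ satisfies, for $(a,b,c)\in\mathcal T$,
\[
\rho(a)\rho(b)=f^{12}_a(\alpha^{-1}f^{12}_b)\alpha^{-1}
=f^{12}_af^{23}_b\beta^{-1}\alpha^{-1}
=f^{13}_c\beta^{-1}\alpha^{-1}=\rho(c).
\]
Suppose that $\rho(g)=1$, so $f^{12}_g=f^{12}_e$. The pair $(t'(B_2),t'(B_1))$
lies in $f^{12}_g$ and hence in $f^{12}_e$. So some $u\in q$ agrees with $t'$ on
$B_1B_2$ and with $t$ on $e_{12}$. Now $B_1B_2\to e_{12}$ gives
$t'(e_{12})=t(e_{12})$, a contradiction.\qed
\end{proof}

\subsection{The Reduction}\label{sec:reduction}

Let $F_1,\ldots,F_n$ list the frames of a given presentation; then $n\geq3$. For
each $A\in F_i$ take a new attribute $A^i$, and write $U^i:=\{A^i:A\in U\}$ for
$U\sub F_i$. We apply Subsect.~\ref{sec:wheel} with $X_i:=\{A^i:A\in F_i\}$. Let
$\Si$ consist of $\Omega$ and all atoms
\begin{equation}\label{eq:transfer}
U^iA^jD\ind X_i\setminus U^i
\end{equation}
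such that $U\sub F_i$, $A\in F_j$, and either $A\in U$ or $U\to A$ is in $\Phi$.
The case $j=i$, $A\in U$ shows that $\Si$ contains
\begin{equation}\label{eq:frame}
U^iD\ind X_i\setminus U^i\qquad\text{for all non-empty }U\sub F_i .
\end{equation}
The only keys of $\Si$ are $\key{K}$ and $\key{L}$. Finally, fix indices $l,m$
with $g_{12}\in F_l$ and $e_{12}\in F_m$, and let $\phi$ be the atom
\[
g_{12}^l\,e_{12}^m\,D\ind X_l\setminus g_{12}^l .
\]

\begin{lemma}\label{lem:reduction}
Some model of $\Si$ violates $\phi$ if and only if the presentation has a
non-trivial solution in some group. Some finite model of $\Si$ violates $\phi$
if and only if it has one in some finite group.
\end{lemma}

\begin{proof}
In models of $\Si$, the atom $\phi$ is equivalent to
\begin{equation}\label{eq:target}
g_{12}^lD\to e_{12}^m .
\end{equation}
Indeed, $\phi$ yields \eqref{eq:target} by Lemmas~\ref{lem:wheel}
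and~\ref{lem:fd}, and \eqref{eq:target} yields $\phi$ by \eqref{eq:frame}.

Let $r\models\Si$ violate $\phi$. Choose two tuples that violate
\eqref{eq:target}, and let $r'$ consist of all tuples of $r$ that share their
$D$-value. By Lemmas~\ref{lem:wheel} and~\ref{lem:fd}, each atom
\eqref{eq:transfer} gives $U^iD\to A^j$ in $r$, and hence $U^i\to A^j$ in $r'$.

For $U=\{A\}$ this says that the copies of $A$ determine one another in $r'$.
After renaming the values in each column, we may assume that all copies of $A$
carry the same value in each tuple of $r'$. Merging them gives a relation $q$
over $Q$ that satisfies $\Phi$ and violates $g_{12}\to e_{12}$. An atom
\eqref{eq:frame}, applied to two tuples of $r'$, produces a tuple of $r'$. So
each $q(F_i)$ is the product of its columns. Lemma~\ref{lem:group} now gives a
non-trivial solution, and its group is finite if $r$ is.

Conversely, let $\rho$ be a non-trivial solution in $\mathbb G$. We may assume
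that the image of $\rho$ generates $\mathbb G$, so that $\mathbb G$ is
countable. Let $M$ be the group algebra of $\mathbb G$ over the two-element
field, and let $W:=M^3$. Regard each attribute of $Q$ as an additive map
$W\to M$ by putting, for $v=(v_1,v_2,v_3)$,
\[
B_i(v):=v_i,\qquad s_{ij}(v):=v_i-\rho(s)v_j .
\]
These maps obey $\Phi$, because each $\rho(s)$ is invertible and
$c_{13}=a_{12}+\rho(a)b_{23}$ for $(a,b,c)\in\mathcal T$. For each frame $F_i$,
the map $\lambda_i(v):=(A(v))_{A\in F_i}$ is a bijection from $W$ onto $M^3$.
Let $r$ be the relation that Lemma~\ref{lem:wheelmodel} builds from these maps,
so that $A^i$ has the value $A(x_i)$. It satisfies $\Omega$, and it is finite if
$\mathbb G$ is.

Adding one and the same element of $W$ to all of $x_1,\ldots,x_n$ preserves the
$D$-value and can move $x_i$ to any element of $W$. Since $\lambda_i$ is onto
$M^3$, the atoms \eqref{eq:frame} hold. In \eqref{eq:transfer}, the value of
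$A^j$ is
\[
A(x_j)=A(x_i)+A(x_j-x_i).
\]
The first summand is determined by the value on $U^i$ and the second by the
value on $D$. Hence \eqref{eq:transfer} follows from \eqref{eq:frame}, and
$r\models\Si$.

Finally, compare the tuple in which all $x_i$ are 0 with the tuple in which all
$x_i$ are $(\rho(g),1,0)$. Both are 0 on $g_{12}^lD$. On $e_{12}^m$ they take
the values 0 and $\rho(g)-1\neq0$. So \eqref{eq:target} fails, and with it
$\phi$.\qed
\end{proof}

The instance $\Si,\phi$ is computable from the presentation. Hence
Theorem~\ref{thm:undec} follows from Lemma~\ref{lem:reduction} and
Theorem~\ref{thm:word}. Since finite counterexamples can be enumerated, we also
obtain the following.

\begin{corollary}
Finite implication with two keys is not recursively enumerable. It therefore has
no sound and complete proof system with effectively checkable finite proofs,
even if proofs may introduce new attributes.
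\end{corollary}

\section{Conclusion}

For independence atoms and keys of arbitrary arity, general implication is
decidable in polynomial time with no key, PSPACE-complete with one key, and
undecidable with two. The finite axiomatization that Hannula, Kontinen and Link
found for unary atoms has no $k$-ary counterpart for arbitrary atoms, even for
tables that declare only a primary key. All our lower bounds hold for finite
implication as well.

The upper bound for one key relies on a model that may be infinite, and so it is
proved for general implication only. Two keys separate finite from general
implication \cite{HKL14}. We have not determined whether one key can do so. If
it cannot, then finite implication with one key is PSPACE-complete too.

\begin{thebibliography}{18}

\bibitem{BLMS}
Baget, J.-F., Lecl\`ere, M., Mugnier, M.-L., Salvat, E.: On rules with
existential variables: Walking the decidability line. Artif. Intell.
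175(9--10), 1620--1654 (2011)

\bibitem{Boone}
Boone, W.W.: The word problem. Ann. of Math. 70(2), 207--265 (1959)

\bibitem{Bylander}
Bylander, T.: The computational complexity of propositional STRIPS planning.
Artif. Intell. 69(1--2), 165--204 (1994)

\bibitem{CFP}
Casanova, M.A., Fagin, R., Papadimitriou, C.H.: Inclusion dependencies and their
interaction with functional dependencies. J. Comput. Syst. Sci. 28(1), 29--59
(1984)

\bibitem{Dowling}
Dowling, T.A.: A class of geometric lattices based on finite groups. J. Combin.
Theory Ser. B 14(1), 61--86 (1973)

\bibitem{GPP}
Geiger, D., Paz, A., Pearl, J.: Axioms and algorithms for inferences involving
probabilistic independence. Inf. Comput. 91(1), 128--141 (1991)

\bibitem{HKL14}
Hannula, M., Kontinen, J., Link, S.: On independence atoms and keys.
arXiv:1404.4468 (2014)

\bibitem{HKL16}
Hannula, M., Kontinen, J., Link, S.: On the finite and general implication
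problems of independence atoms and keys. J. Comput. Syst. Sci. 82(5), 856--877
(2016)

\bibitem{HKL21}
Hannula, M., Kontinen, J., Link, S.: On the interaction of functional and
inclusion dependencies with independence atoms. arXiv:2101.02466 (2021)

\bibitem{Herrmann}
Herrmann, C.: On the undecidability of implications between embedded multivalued
database dependencies. Inf. Comput. 122(2), 221--235 (1995)

\bibitem{KLV}
Kontinen, J., Link, S., V\"a\"an\"anen, J.: Independence in database relations.
In: WoLLIC 2013. LNCS, vol. 8071, pp. 179--193. Springer (2013)

\bibitem{KY}
K\"uhne, L., Yashfe, G.: On entropic and almost multilinear representability of
matroids. arXiv:2206.03465 (2022)

\bibitem{Li22}
Li, C.T.: Undecidability of network coding, conditional information
inequalities, and conditional independence implication. arXiv:2205.11461 (2022)

\bibitem{Li24}
Li, C.T.: A pair of Bayesian network structures has undecidable conditional
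independencies. arXiv:2405.07107 (2024)

\bibitem{Novikov}
Novikov, P.S.: On the algorithmic unsolvability of the word problem in group
theory. Trudy Mat. Inst. Steklov. 44 (1955)

\bibitem{Paredaens}
Paredaens, J.: The interaction of integrity constraints in an information
system. J. Comput. Syst. Sci. 20(3), 310--329 (1980)

\bibitem{Savitch}
Savitch, W.J.: Relationships between nondeterministic and deterministic tape
complexities. J. Comput. Syst. Sci. 4(2), 177--192 (1970)

\bibitem{Slobodskoi}
Slobodskoi, A.M.: Undecidability of the universal theory of finite groups.
Algebra i Logika 20(2), 207--230 (1981)

\end{thebibliography}

\end{document}
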